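# A Short Proof of the Convergence of Stochastic Approximation Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stochastic approximation Monte Carlo (SAMC) algorithm estimates the log-masses of the subregions of a sample space, up to a common additive constant. Liang, Liu and Carroll proved its almost sure convergence by appealing to a general theorem on stochastic approximation with Markovian noise. In this paper, we give a short direct proof which follows only the largest component of the error. It uses no ergodic theorem, minorisation condition or stochastic approximation theorem. As in the original proof, the sample space is compact, the density is bounded away from zero and infinity, and the proposal is uniformly positive at short range and gives an irreducible sampler. The gain factors are non-increasing and square summable, with infinite sum. The original assumption that the estimates stay in a compact set is not needed.

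**Keywords:** Adaptive Markov Chain Monte Carlo; Maximum Principle; Resolvent; Stochastic Approximation; Wang-Landau Algorithm.

## 1 Introduction

Let $\psi$ be an unnormalized density on a sample space $\mathcal X$ which has been partitioned into subregions $E_1,\ldots,E_m$, and consider the problem of computing

$$g_i=\int_{E_i}\psi(x)\,dx,\qquad i=1,\ldots,m,\tag{1}$$

up to a common factor. The SAMC algorithm of Liang, Liu and Carroll (2007, hereafter LLC), which builds on Wang and Landau (2001), runs a Metropolis-Hastings (MH) sampler and penalizes each subregion as it is visited. The main result of LLC, their Theorem 6.1, is that the vector $\theta_t$ of log-penalties recovers the $g_i$ almost surely. The proofs known to us, for SAMC and its close relatives, take one of two routes.

The first route is to confine $\theta_t$ to a compact set. LLC do so. They then verify Lyapunov, minorisation, drift and continuity conditions, and invoke Theorem 5.5 and Proposition 6.1 of Andrieu, Moulines and Priouret (2005). Most of the work lies in those two results, which rest on the existence and regularity of solutions of the Poisson equation. Hult and Wu (2021) treat a related projected algorithm by the ODE method.

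The second route is to prove that $\theta_t$ is stable. Fort et al. (2015, 2017) do so for variants with equal desired frequencies and a symmetric proposal bounded below on all of $\mathcal X\times\mathcal X$. They establish ergodicity uniformly in $\theta$, recurrence of the weights, a Lyapunov inequality and a bound on the noise, and then apply a theorem of Andrieu et al. (2005). Dai and Liu (2020) interpret the Wang-Landau algorithm as stochastic gradient descent. They assume ergodicity uniformly in $\theta$, and also obtain almost sure convergence from the general theory.

Both routes first show that the sampler approaches its equilibrium on every subregion. We show that much less is needed. Once centered, the errors in $\theta_t$ sum to zero, so it suffices to drive the largest one down. For this we need only an *upper* bound on the time spent in a subregion whose penalty is *near the maximum*. Such a bound follows from reversibility, and it holds for all $\theta\in\mathbb R^m$. Stability and convergence then come from one scalar inequality. The whole proof consists of two short lemmas and this inequality, and it imports only three textbook facts.

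Several of the devices are borrowed. Martingale approximation by a resolvent goes back to Kipnis and Varadhan (1986), and was used for adaptive MCMC by Atchadé and Fort (2010, 2012). The three-term splitting in Lemma 2 and the absorption of a convergent noise series into the iterates are standard (Benveniste, Métivier and Priouret, 1990; Kushner and Yin, 2003). Extreme subregions appear in Fort et al. (2015), who follow the smallest weight, and in Jacob and Ryder (2014), who follow the most under-visited subregions. Both use a global proposal to reach those subregions. To our knowledge, the one-sided bound of Lemma 1 and its use at the largest error are new.

Section 2 gives the algorithm and the conditions. Section 3 explains the form of the argument and of the conditions through two examples, and Section 4 is a brief discussion. The theorem and its complete proof are in the Appendix.

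## 2 Stochastic Approximation Monte Carlo

Let $\mathcal X$ be a compact metric space with distance $|x-y|$, and let $dx$ be a finite Borel measure whose support is $\mathcal X$. The usual cases are Lebesgue measure and counting measure on a finite set. Write $I_i$ for the indicator of the Borel set $E_i$, and $J(x)$ for the index of the subregion containing $x$. For $\theta\in\mathbb R^m$, put

$$\psi_\theta(x)=\psi(x)e^{-\theta_{J(x)}},\qquad p_\theta(x)=\frac{\psi_\theta(x)}{\sum_j g_je^{-\theta_j}}.\tag{2}$$

Let $q(x,y)$ be a proposal density with $\int_{\mathcal X}q(x,y)\,dy\le1$; proposals outside $\mathcal X$ are rejected. The MH kernel with target $p_\theta$ is given by

$$\begin{aligned}K_\theta h(x)&=h(x)+\int s_\theta(x,y)\{h(y)-h(x)\}\,dy,\\ \psi_\theta(x)s_\theta(x,y)&=\min\{\psi_\theta(x)q(x,y),\ \psi_\theta(y)q(y,x)\}.\end{aligned}\tag{3}$$

Neither $p_\theta$ nor $K_\theta$ changes under a *shift* $\theta\mapsto\theta+c\mathbf 1$, where $\mathbf 1=(1,\ldots,1)$. Fix desired frequencies $\pi_i>0$ with $\sum_i\pi_i=1$, deterministic gain factors $\gamma_t>0$, and a starting point $(x_0,\theta_0)$.

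**The SAMC algorithm:**

(a) Given the past, draw $x_{t+1}$ from $K_{\theta_t}(x_t,\cdot)$.

(b) Put $\theta_{t+1}=\theta_t+\gamma_{t+1}(e_{t+1}-\pi)+c_{t+1}\mathbf 1$, where $e_{t+1,i}=I_i(x_{t+1})$.

LLC choose the shift $c_{t+1}$ to keep $\theta_{t+1}$ in a compact set $\Theta$, and assume that this is always possible. We allow any shifts, including none. Set $\kappa(x,y)=\min\{q(x,y),q(y,x)\}$. The conditions are as follows.

- **(A1)** $0<\inf\psi\le\sup\psi<\infty$, and $g_i>0$ for every $i$.
- **(A2)** There are $\epsilon_1,\epsilon_2>0$ such that $q(x,y)\ge\epsilon_2$ whenever $|x-y|\le\epsilon_1$.
- **(A3)** (Irreducibility.) If $A$ is a Borel set and $\kappa=0$ almost everywhere on $A\times A^c$, then $A$ or $A^c$ is null.
- **(A4)** $\gamma_t$ is non-increasing, $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$.

The gain $\gamma_t=t_0/\max(t_0,t)$ of LLC satisfies (A4). Under (A1)–(A4), we prove that almost surely

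$$\theta_{ti}-C_t\longrightarrow\log g_i-\log\pi_i,\qquad i=1,\ldots,m,\tag{4}$$

where $C_t=C_0+c_1+\cdots+c_t$ and $C_0$ is determined by $\theta_0$. Three points connect this statement with that of LLC.

• *The conditions.* (A1) and (A2) are hypotheses of LLC. The constants in (A2) do not depend on $x$, as in the result of Roberts and Tweedie (1996) to which LLC appeal. Condition (A3) holds whenever some $K_\theta$ is irreducible with respect to $dx$, since the chain started from almost any point of such a set $A$ never leaves it. LLC use this irreducibility and regard it as a consequence of (A2), which tacitly requires some connectivity of $\mathcal X$ (see Example 2).

For connected $\mathcal X$, (A2) does imply (A3). Indeed, by (A2) each open ball of radius $\epsilon_1/2$ lies, up to a null set, in $A$ or in $A^c$. Two balls that meet lie on the same side, so all of them do. Likewise, (A2) implies (A3) on a finite space whose points are linked by steps of length at most $\epsilon_1$.

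• *The additive constant.* LLC write the limit of $\theta_{ti}$ as $C+\log g_i-\log\pi_i$, with $C$ arbitrary. When the shifts are arbitrary, this has to be read as (4): if $\theta_m$ takes only the values 0 and 1 on $\Theta$, for instance, the shifts can make $\theta_{tm}$ alternate forever. By (4), $\theta_t$ itself converges to a limit of the stated form if only finitely many shifts occur, or if the shifts keep $\sum_ie^{\theta_{ti}}$ fixed.

• *Empty subregions.* Suppose that $m_0$ of the $E_i$ are empty, and let $d$ be the sum of their $\pi_i$ divided by $m-m_0$. On the other coordinates, step (b) is the update for the frequencies $\pi_i+d$, with an extra shift $\gamma_{t+1}d$. With these shifts included in $C_t$, (4) holds for the non-empty subregions with $\pi_i+d$ in place of $\pi_i$. For an empty subregion, $\theta_{ti}-C_t$ falls by $\gamma_t(\pi_i+d)$ at step $t$, and so tends to $-\infty$. This gives equation (7) of LLC.

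## 3 Two Examples

**Example 1** This example shows why we work at the largest penalty. Let $\mathcal X=\{1,2,3\}$, $E_i=\{i\}$ and $\psi=1$. Let $q(x,y)=1/3$ if $|x-y|\le1$, and $q(x,y)=0$ otherwise. Take $\theta=(0,2L,L)$ with $L$ large.

Then $p_\theta(E_3)\le e^{-L}$, yet the sampler leaves state 3 with probability only $e^{-L}/3$ per step. Thus ergodicity is not uniform in $\theta$, and the second route of Section 1 is unavailable. State 2, which carries the largest penalty, causes no such trouble. It is left with probability $2/3$ and re-entered with probability at most $e^{-L}/3$. Lemma 1 expresses this in general: the sampler may be trapped, but not where the penalty is near its maximum.

**Example 2** This example shows that our reading of the hypotheses of LLC is needed. First let $\mathcal X=E_1\cup E_2=[0,1]\cup[2,3]$, and let $q(x,\cdot)$ be uniform on the interval containing $x$. Then (A2) holds and (A3) fails. The sampler never changes subregion, so $\theta_{t1}-\theta_{t2}$ diverges.

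Next let $\mathcal X=[0,1]$, and let $q(x,\cdot)$ be uniform on $[x/2,1]$. Then (A3) holds, and (A2) holds with constants depending on $x$. A sampler started at 0 never moves, so (4) fails for any $m\ge2$.

## 4 Discussion

We have proved the convergence theorem of LLC by following the largest error. Two choices keep the proof short. First, the noise is averaged over a fixed finite horizon. The function that does the averaging is a geometric series with values in $[0,1]$, so its existence and its continuity in $\theta$ require no mixing estimate. Second, the resulting bias is bounded from one side and in one coordinate only. That bound is uniform over $\mathbb R^m$, so there is no truncation and no separate recurrence argument.

In their discussion, LLC suggest removing the compactness of both $\Theta$ and $\mathcal X$. Theorem 1 removes the first without modifying the algorithm. Compactness of $\mathcal X$ is used in Lemma 1, and we make no claim without it.

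## Appendix: Convergence Theory for SAMC

Part I states the theorem, Part II lists the outside facts that are used, and Part III contains the proof. The symbol $\|\cdot\|$ denotes the supremum norm of a vector or a function.

### I. The Convergence Theorem

**Theorem 1** *In the setting of Section 2, assume (A1)–(A4). Let $\breve\theta_i=\log g_i-\log\pi_i$ and $C_t=m^{-1}\sum_j(\theta_{tj}-\breve\theta_j)$, so that $C_t=C_0+c_1+\cdots+c_t$. For every $(x_0,\theta_0)\in\mathcal X\times\mathbb R^m$ and every choice of shifts,*

$$P\Big\{\lim_{t\to\infty}(\theta_{ti}-C_t)=\log\int_{E_i}\psi(x)\,dx-\log\pi_i,\quad i=1,\ldots,m\Big\}=1 .$$

### II. Existing Results Used in the Proof

(F1) A bounded sequence in a Hilbert space has a weakly convergent subsequence.

(F2) A martingale that is bounded in $L^2$ converges almost surely.

(F3) (Dirichlet's test.) If $\gamma_t\downarrow0$ and the partial sums of $\sum_ta_t$ are bounded, then $\sum_t\gamma_ta_t$ converges.

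### III. Proof of Theorem 1

Shifts do not affect the sampler, so we may replace $\theta_t$ by $\theta_t-C_t\mathbf 1$. The error $u_t=\theta_t-\breve\theta$ then satisfies

$$u_t=u_{t-1}+\gamma_t(e_t-\pi),\qquad\sum_ju_{tj}=0,\tag{5}$$

and we must show that $u_t\to0$. For an integer $N\ge1$, define

$$f_{\theta,i}=\frac1{N+1}\sum_{k\ge0}\Big(\frac N{N+1}\Big)^kK_\theta^kI_i .$$

Thus $f_{\theta,i}(x)$ is the probability that the sampler, started at $x$ with $\theta$ frozen, is in $E_i$ after a geometric number of steps with mean $N$. The function $f=f_{\theta,i}$ takes values in $[0,1]$ and satisfies

$$(N+1)f=I_i+NK_\theta f,\qquad\text{that is,}\qquad f-K_\theta f=(I_i-f)/N.\tag{6}$$

**Lemma 1** *Assume (A1)–(A3). For all $b,\delta>0$ there is an $N$ such that $\|f_{\theta,i}\|\le p_\theta(E_i)+\delta$ for every $\theta\in\mathbb R^m$ and every $i$ with $\theta_i\ge\max_j\theta_j-b$.*

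PROOF: Write $f=f_{\theta,i}$ and $G=\|f\|-f$, so that $0\le G\le1$. Since $\psi_\theta(x)s_\theta(x,y)$ is symmetric, $p_\theta$ is invariant for $K_\theta$, and hence $\int fp_\theta\,dx=p_\theta(E_i)$. By (2), $p_\theta\le\psi/g_j$ on $E_j$. Therefore

$$\|f\|-p_\theta(E_i)=\int Gp_\theta\,dx\le\frac{\|\psi\|}{\min_jg_j}\int G\,dx.\tag{7}$$

To bound the last integral, shift $\theta$ so that $\theta_i=0$. Then $\psi_\theta=\psi$ on $E_i$, and $\psi_\theta\ge a:=e^{-b}\inf\psi$ everywhere. By (3), $\psi_\theta(x)s_\theta(x,y)\ge a\kappa(x,y)$.

• *$G$ is nearly constant.* This lower bound, the symmetry in (3), and (6) give

$$\begin{aligned}\frac a2\iint\kappa(x,y)\{G(x)-G(y)\}^2dx\,dy&\le\int f(f-K_\theta f)\psi_\theta\,dx\\&=\frac1N\int f(I_i-f)\psi_\theta\,dx\le\frac{g_i}N.\end{aligned}\tag{8}$$

• *$G$ is small on some ball.* Outside $E_i$, (6) gives $f\le N\|f\|/(N+1)<\|f\|$. The supremum of $f$ is therefore approached within $E_i$, and we can choose $z\in E_i$ with $G(z)\le1/N$. By (A2) and (6),

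$$\frac{a\epsilon_2}{\|\psi\|}\int_{|y-z|\le\epsilon_1}G(y)\,dy\le K_\theta G(z)=G(z)+(f-K_\theta f)(z)\le\frac2N.\tag{9}$$

• *Hence $\int G\,dx$ is small.* Suppose that the lemma fails. By (7), for each $N$ there are $G_N$ and $z_N$ satisfying (8) and (9), with $\inf_N\int G_N\,dx>0$. By compactness and (F1), along a subsequence $z_N\to z_\infty$ and $G_N\to G_\infty$ weakly in $L^2(dx)$.

Since $\kappa$ is symmetric and $\int\kappa(x,y)\,dy\le1$, the linear map $h\mapsto h(x)-h(y)$ is bounded from $L^2(dx)$ to $L^2(\kappa\,dx\,dy)$, and so preserves weak limits. Thus (8) gives $G_\infty(x)=G_\infty(y)$ for almost all pairs with $\kappa(x,y)>0$. By (A3), applied to the sets $\{G_\infty>\alpha\}$, the function $G_\infty$ is almost everywhere constant. By (9), its integral over the ball of radius $\epsilon_1/2$ about $z_\infty$ is zero. This ball has positive measure, so the constant is zero. Hence $\int G_N\,dx\to0$ along the subsequence, a contradiction. □

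**Lemma 2** *Assume (A1) and (A4), fix $N$, and put $Y_{ti}=f_{\theta_t,i}(x_t)$. For each $i$, the series $\sum_t\gamma_t(e_{ti}-Y_{ti})$ converges almost surely.*

PROOF: We drop the index $i$. By (3), $s_\theta(x,y)=\min\{q(x,y),\,re^{\theta_{J(x)}-\theta_{J(y)}}\}$, where $r\ge0$ does not depend on $\theta$. The map $w\mapsto\min\{q,re^w\}$ has Lipschitz constant at most $q$. Hence $\|K_\theta h-K_{\theta'}h\|\le2\|\theta-\theta'\|$ whenever $0\le h\le1$. Subtracting the equations (6) for $\theta$ and $\theta'$ gives

$$(N+1)\|f_\theta-f_{\theta'}\|\le N\|f_\theta-f_{\theta'}\|+2N\|\theta-\theta'\|,$$

so $\|f_\theta-f_{\theta'}\|\le2N\|\theta-\theta'\|$. By (6) again,

$$\frac{e_t-Y_t}N=\{Y_t-Y_{t+1}\}+\{(f_{\theta_{t+1}}-f_{\theta_t})(x_{t+1})\}+\{f_{\theta_t}(x_{t+1})-K_{\theta_t}f_{\theta_t}(x_t)\}.$$

Multiply by $\gamma_t$ and sum over $t$. The first series converges by (F3). The second converges because its terms are at most $2N\gamma_t^2$ in absolute value. The third is a martingale with increments bounded by $\gamma_t$, and converges almost surely by (F2). □

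PROOF OF THEOREM 1: Fix $\epsilon\in(0,1)$, and put

$$\rho=\min_j\pi_j,\qquad\eta=\rho\epsilon/6,\qquad\delta=\rho\eta,\qquad b=1+2\|\breve\theta\|.$$

Take $N$ from Lemma 1. By Lemma 2, almost surely the vector $v_t=u_t+\sum_{s>t}\gamma_s(e_s-Y_s)$ is well defined and $\|v_t-u_t\|\to0$. Fix such a sample path, and choose $T$ such that $\|v_t-u_t\|\le\eta$ for $t\ge T$. By (5),

$$v_t=v_{t-1}+\gamma_t(Y_t-\pi).\tag{10}$$

Let $M_t=\max_jv_{tj}$. Suppose that $t>T$ and $M_t>\epsilon$, and let $i$ be an index with $v_{ti}=M_t$. All the differences $M_t-v_{tj}$ are non-negative. One of them exceeds $\epsilon-\eta$, because some $u_{tj}\le0$. By (2) and the inequality $e^w\ge1+w$,

$$\frac{\pi_i}{p_{\theta_t}(E_i)}=\sum_j\pi_je^{u_{ti}-u_{tj}}\ge1+\sum_j\pi_j(M_t-v_{tj})-2\eta\ge1+\rho(\epsilon-\eta)-2\eta\ge1+3\eta.$$

As $\eta\le1/6$, it follows that $p_{\theta_t}(E_i)\le\pi_i(1-2\eta)\le\pi_i-2\delta$. Also, $\theta_{tj}-\theta_{ti}\le2\eta+2\|\breve\theta\|\le b$ for all $j$. Lemma 1 therefore gives $Y_{ti}\le\pi_i-\delta$, and (10) gives $M_t\le v_{t-1,i}-\delta\gamma_t\le M_{t-1}-\delta\gamma_t$. We have shown that

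$$M_t\le\max\{\epsilon,\ M_{t-1}-\delta\gamma_t\}\qquad\text{for all }t>T.\tag{11}$$

Since $\sum_t\gamma_t=\infty$, (11) forces $M_t\le\epsilon$ for all large $t$. Hence $\limsup_t\max_ju_{tj}\le\epsilon$ almost surely. The coordinates of $u_t$ sum to zero, so $\|u_t\|\le m\max_ju_{tj}$. Letting $\epsilon\downarrow0$ along a sequence shows that $u_t\to0$ almost surely. □
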